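# The Cost of Convex Regularization for Discrete-Time Systems with One Step Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schur stable discrete-time plant in feedback with one step nonlinearity is considered. The stability conditions of Ferrante and Valmorbida replace the jump of the step by the interval $[0,1]$, whereas robustness only requires the two values $\{0,1\}$. We compare the gain margins of these two models. They coincide for plants of order one. For order two, one is finite exactly when the other is, but their ratio is unbounded. For an explicit plant of order three, the binary model is globally exponentially stable at every gain, while the convex model has a periodic solution at every gain from 15 on. Finally, consider rational finite impulse response plants of a fixed, very large order whose binary margin is infinite. No algorithm can tell whether their convex margin is infinite or at most one. These limits hold for every analysis of the convex model, whichever Lyapunov functions it uses.

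**Index Terms.** Nonlinear systems, Lyapunov stability, difference inclusions, undecidability.

## I. Introduction

### A. Motivation and background

On–off actuators and comparators make a digital control loop discontinuous. Arbitrarily small perturbations can destroy the stability of such a loop, so one usually analyzes a set-valued regularization. In continuous time the regularization is convex, because fast switching produces averages. In discrete time it is enough to close the graph of the dynamics; see [2, Ch. 4], [3].

Ferrante and Valmorbida [1] fill the jump of the step with a whole interval. The step then becomes the solution set of a linear program. Following [4], they use its optimality conditions to derive linear matrix inequalities (LMIs) for global exponential stability. They note that their model contains the closed-graph, or Krasovskii, regularization. With one step, the two models differ only on a hyperplane, and we know of no estimate of the effect of this difference.

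Earlier negative results are of two kinds. The first concerns particular criteria, such as the circle criterion [5], or exhibits periodic solutions of Lur'e and relay loops [6], [7]. The second concerns computation. Stability is NP-hard to decide for systems with one switching hyperplane [8]. It is undecidable for planar piecewise affine maps [9], saturated linear systems [10], and linear model predictive control [11]. These three undecidability results use an unbounded number of pieces, saturations, or constraints.

### B. Contributions and Outline of the Paper

We ask how far the conditions in [1] can be improved while their model is kept. We consider the single-step members of the class in [1]:

$$x^+=Ax+\delta B\,S(Kx-1),\qquad S(v):=\begin{cases}1& v>0\\ 0& v\le 0,\end{cases}\tag{1}$$

where $A\in\mathbb R^{n_p\times n_p}$ is Schur stable, $B\in\mathbb R^{n_p}$, $K\in\mathbb R^{1\times n_p}$, and $\delta>0$. We call $(A,B,K)$ the *plant*, $n_p$ its *order*, and $\delta$ the *gain*. The paper is organized as follows.

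- Section II defines the two regularizations and their gain margins, and characterizes stability through self-sustained input sequences.
- Section III-A locates the orders at which convexification starts to matter. Nothing is lost at order one. At order two, the loss is finite for each plant but has no uniform bound. At order three, it can be infinite.
- Section III-B shows that, at a large fixed order, it is undecidable whether convexification preserves an infinite margin or reduces it to at most one.
- Section IV illustrates the low-order results, including the effects of measurement noise and of smoothing the step.

In contrast with [9]–[11], the undecidability result needs one scalar nonlinearity and a finite impulse response plant. It also excludes approximation of the margin within any factor, and it holds even though (1) is known to be stable at every gain.

### C. Notation

The symbol $\mathbf 1$ denotes an all-ones vector, and $\mathbb N_0:=\{0,1,\dots\}$. For a real sequence $h$, we set $h_j^+:=\max\{h_j,0\}$ and $h_j^-:=\max\{-h_j,0\}$. We use the conventions $\inf\emptyset=\infty$ and $0^0=1$. Symbols introduced inside a proof are local to it.

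## II. Problem Setting and Key Results

### A. Modeling and structural properties

Let $\mathbf S(v)$ be $\{1\}$ for $v>0$, $\{0\}$ for $v<0$, and $[0,1]$ for $v=0$. On vectors, $\mathbf S$ acts componentwise. The *convex model*, used in [1], is

$$x^+\in Ax+\delta B\,\mathbf S(Kx-1).\tag{2}$$

The *binary model*, which is the Krasovskii regularization of (1), is

$$x^+\in Ax+\delta B\,\big(\mathbf S(Kx-1)\cap\{0,1\}\big).\tag{3}$$

Both reduce to $x^+=Ax$ near the origin, so assuming that $A$ is Schur stable excludes no exponentially stable loop.

**Definition 1.** A model is *globally exponentially stable* (GES) if there are $\kappa>0$ and $\rho\in(0,1)$ such that every solution satisfies $|x_t|\le\kappa\rho^t|x_0|$ for all $t\ge0$. The *convex margin* $\delta_c$ of a plant is the infimum of the gains at which (2) is not GES. The *binary margin* $\delta_b$ is defined in the same way from (3). ⋄

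Solutions of (1) solve (3), and solutions of (3) solve (2). Hence $\delta_c\le\delta_b$.

**Remark 1.** The LMIs in [1, Theorem 3] imply that (2) is GES. So does any Lyapunov function for (2) in the sense of [1, Theorem 2]. No refinement of either can certify all gains in an interval $(0,\bar\delta)$ with $\bar\delta>\delta_c$. ⋄

### B. Characterization of stability via pulse trains

Let $h_j:=KA^{j-1}B$ for $j\ge1$. An input $s\colon\mathbb Z\to[0,1]$ produces the output

$$y_t:=\sum_{j\ge1}h_js_{t-j}.$$

A time $t$ with $s_t>0$ is a *pulse*, and $s_t$ is its *size*.

**Definition 2.** The input $s$ is a *train* with threshold $\theta>0$ if $s_t\in\mathbf S(y_t-\theta)$ for all $t\in\mathbb Z$ and there are pulses at arbitrarily large times. A train is *binary* if its values lie in $\{0,1\}$. ⋄

**Lemma 1.** *Model (2) is GES if and only if there is no train with threshold $1/\delta$. Model (3) is GES if and only if there is no binary train with threshold $1/\delta$.*

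*Proof.* The argument is the same for both models. Given a train,

$$x_t=\delta\sum_{j\ge1}A^{j-1}Bs_{t-j}\tag{4}$$

is a solution with $Kx_t\ge1$ at arbitrarily large times. This rules out GES.

Conversely, suppose that there is no train. Choose a norm with $\|A\|\le\rho<1$, and take $R>2\delta\|B\|/(1-\rho)$. Take $\varepsilon\in(0,R)$ such that $Kx<1$ whenever $\|x\|<\varepsilon$. The balls $\|x\|\le R$ and $\|x\|<\varepsilon$ are forward invariant. Outside the shell $\varepsilon\le\|x\|\le R$, each step multiplies the norm by at most $(1+\rho)/2$. It therefore suffices to bound the time spent in the shell uniformly.

If there were no such bound, compactness and closedness of the graph would give a two-sided solution that stays in the shell. Being bounded, it has the form (4). It does not tend to zero, so its input is a train, a contradiction. ∎

The next result gives a mechanism that excludes binary trains.

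**Lemma 2.** *Let $m\in\{2,3,\dots\}\cup\{\infty\}$. Suppose that $h_1=1$, $h_2\le-2$, $\sum_{j\ge3}|h_j|<1$, and*

$$h_j+h_{j+1}\le0,\qquad h_j+h_{j+1}+h_{j+2}\le0\qquad(2\le j<m).\tag{5}$$

*Then every binary train has threshold $\theta\le\sum_{j\ge m}|h_j|$. If $m=\infty$, there is no binary train.*

*Proof.* Call a maximal string of consecutive pulses a *burst*. Since $\sum_jh_j<0$, bursts have bounded length. If a burst starts at time $t$, then $s_{t-1}=0$, and therefore

$$\theta\le y_t\le\sum_{j\ge3}h_j^+<1-\sum_{j\ge3}h_j^-\le y_{t+1}.$$

Thus $s_{t+1}=1$. Every burst can consequently be cut into blocks of two or three consecutive pulses.

At the start $t$ of a burst, $y_t$ is the sum of the contributions of the earlier blocks, all at lags of at least two. By (5), a block whose smallest lag is below $m$ contributes at most zero. The other blocks contribute at most $\sum_{j\ge m}|h_j|$ in total. ∎

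We now identify plants for which the two models agree. For $\lambda,r\in[0,1)$, let

$$z_t:=\sum_{j\ge0}\lambda^js_{t-j},\qquad w_t:=\sum_{j\ge0}(-r)^js_{t-j}.$$

We consider plants whose input–output relation has one of the forms

$$y_t=\mu y_{t-1}+b_1s_{t-1}+\gamma z_{t-2},\qquad 0\le\mu\le\lambda,\tag{6}$$

$$y_{t+1}=\alpha z_t+\beta w_t,\qquad r>0.\tag{7}$$

**Lemma 3.**

*(i) Let (7) hold with $\alpha\le0$ and $\beta\ne0$. If an input has $y_t\ge0$ at every pulse, then $w_t\ge1-r$ whenever $s_t=1$.*

*(ii) Let (6) hold with $\gamma\le0$, or let (7) hold with $\alpha\le0$ and $r\le\lambda$. If there is a train with threshold $\theta$, then there is a binary train with threshold $\theta$.*

*Proof of (i).* We have $w_t=s_t-rw_{t-1}$, and $\beta w_{t-1}\ge0$ at every pulse $t$. If $\beta<0$, then $s_t=1$ gives $w_t\ge1$. If $\beta>0$, then $|w_t|\le\max\{1,r|w_{t-1}|\}$ for all $t$. Since $w$ is bounded, this forces $|w_t|\le1$ for all $t$, and the claim follows.

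*Proof of (ii).* First suppose that a train has the property

$$y_t<\theta\ \Longrightarrow\ y_{t+1}<\theta.\tag{8}$$

Its pulses never stop, so $y_t\ge\theta$ for all $t$. Averaging over long time intervals and using $0\le s_t\le1$ gives $\sum_jh_j\ge\theta$. Then $s\equiv1$ is a binary train.

Under (6) with $\gamma\le0$, property (8) holds, because $y_t<\theta$ implies $s_t=0$ and $y_{t+1}\le\mu y_t$.

Under (7) with $\alpha\le0$ and $r\le\lambda$, we have

$$y_{t+2}\le r^2y_t+h_2s_t+h_1s_{t+1}.\tag{9}$$

If $\beta=0$, then $y\le0$ and there is no train.

Let $\beta>0$, so that $h_2<0$. Suppose that $y_{t+1}<\theta\le y_{t+2}$. Then $s_{t+1}=0$ and $-rw_t=w_{t+1}>0$. By (i), $s_t<1$, so $y_t\le\theta$. Now (9) gives $y_{t+2}<\theta$, a contradiction. Thus (8) holds.

Let $\beta<0$. If $w_{t-1}<0$, then successively $w_t>0$, $y_{t+1}<0$, $s_{t+1}=0$, and $w_{t+1}<0$. Any pulse $t_0$ has $w_{t_0-1}<0$, so $s_{t+1}=0$ for all $t\in t_0+2\mathbb N_0$. If $y_t<\theta$ at one of these times, then (9) shows that the pulses stop. Hence $y_t\ge\theta$ at all of them, and averaging gives $\sum_jh_{2j}\ge\theta$. Since $h_j<0$ for odd $j$, the alternating input $\dots1010\dots$ is a binary train. ∎

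### C. Preliminaries on Turing machines and step networks

This subsection is needed only for Theorem 2. A deterministic one-tape Turing machine is *immortal* if it runs forever from some configuration. Any state and any tape content are allowed, including infinitely many nonblank cells. Otherwise the machine is *mortal*. Hooper [12] proved that no algorithm decides whether a given machine is mortal.

Given sets $P_1,\dots,P_{16}\subset[0,1]^{12}\times[0,1]^{12}$, an *orbit* is a sequence $(v_k)$ with $(v_k,v_{k+1})\in\bigcup_iP_i$ for all consecutive indices. The next lemma uses the standard coding of tapes by real numbers [13], [9].

**Lemma 4.** *From a Turing machine one can compute rational polytopes $P_1,\dots,P_{16}$ as above, described by a number of inequalities independent of the machine, in which every point has first coordinate $1/2$. If the machine is mortal, orbits have bounded length. If it is immortal, there is an orbit indexed by $\mathbb Z$.*

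*Proof.* By compactness, arbitrarily long orbits yield an orbit indexed by $\mathbb Z$. It is therefore enough to make immortality equivalent to the existence of an orbit indexed by $\mathbb N_0$.

*Coding the moves.* Label states and symbols by integers in $\{1,\dots,g\}$. The maps $\varphi_a(v):=(2a-1+v)/(2g+1)$ send $[0,1]$ to disjoint subintervals of $(0,1)$. Code the word $a_1a_2\cdots$ by $\lim_k\varphi_{a_1}\circ\dots\circ\varphi_{a_k}(0)$. Code a configuration by the point $p\in[0,1]^3$ formed by $q/g$, where $q$ is the state, and the codes of the left and right half-tapes. The right half-tape begins under the head.

Consider an instruction that, in state $q$, replaces $a$ by $a'$ and enters state $q'$. If it moves right, associate with it the set of pairs

$$\big((q/g,\ u,\ \varphi_a(v)),\ (q'/g,\ \varphi_{a'}(u),\ v)\big),\qquad u,v\in[0,1].$$

If it moves left, associate with it, for each symbol $c$, the set of pairs

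$$\big((q/g,\ \varphi_c(u),\ \varphi_a(v)),\ (q'/g,\ u,\ \varphi_c(\varphi_{a'}(v)))\big),\qquad u,v\in[0,1].$$

Each step of a coded computation is such a pair. Conversely, decode any number in $[0,1]$ by stripping off maps $\varphi_a$ for as long as possible, and pad with a fixed symbol if this stops. Each of the pairs above then decodes to a step of the machine.

Each of these sets has the form $\iota+E_+$ or $\iota+E_-$, according to the direction of the move. Here $\iota\in[0,1]^6$ is its rational point at $u=v=0$, and the parallelograms $E_\pm$ depend only on $g$.

*Fixing the number of polytopes.* Choose a walk in $[0,1]^6$ that starts at $0$, uses axis-parallel steps of a single rational length, and visits all these points $\iota$. Record it as a word $o_1\cdots o_\ell$ over 14 letters. Twelve letters denote steps. The other two are marks $\pm$, which count as zero steps and are inserted where $\iota+E_\pm$ is one of the sets above. Let $\chi_o$ be the maps $\varphi_o$ for $g=14$, and put $\rho_0:=\chi_{o_1}\circ\dots\circ\chi_{o_\ell}(0)$.

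Write points of $[0,1]^{12}$ as $(1/2,p,\iota,\rho,f)$, with primes for the successor. Each letter $o$ defines a *reading* polytope:

$$p'=p,\qquad\iota'=\iota+\operatorname{step}(o),\qquad\rho=\chi_o(\rho'),\qquad f'=f-\tfrac1{\ell+1}.$$

Each mark defines an *executing* polytope:

$$\rho\in\chi_\pm([0,1]),\qquad(p,p')\in\iota+E_\pm,\qquad(\iota',\rho',f')=(0,\rho_0,1).$$

The coordinate $f$ forces an infinite orbit to execute infinitely often. After an execution, the reading steps follow the chosen walk. Every execution after the first is therefore a step of the machine. Conversely, any step of the machine can be performed by reading up to the appropriate mark and executing. ∎

We next realize these orbits in a network of several steps,

$$u_k\in\mathbf S(W_1u_{k-1}+W_2u_{k-2}-\theta\mathbf 1),\qquad u_k\in[0,1]^n.\tag{10}$$

A *run* is a sequence of nonzero vectors, indexed by an integer interval, that satisfies (10) whenever $k-2$ and $k$ lie in the interval. The *transposed network* has the matrices $W_1^\top$ and $W_2^\top$.

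**Lemma 5.** *There is a fixed $n$ such that, from a Turing machine, one can compute $W_1,W_2\in\mathbb Q^{n\times n}$ with all entries of $W_2$ at most $-1/2$ and with the following properties for every $\theta>0$.*

*(i) Every run $u_0,\dots,u_5$ has $\mathbf 1^\top u_3=\theta$ and $u_3\notin\{0,1\}^n$.*

*(ii) If the machine is mortal, runs have bounded length.*

*(iii) If the machine is immortal and $\theta\le1$, there is a run indexed by $\mathbb Z$ in which the largest entry of each $u_k$ lies in $[\theta/26,\theta]$.*

*(iv) The transposed network has no run $u_0,\dots,u_3$.*

*Proof. Construction.* Write $u=(z,e,a)$, with $a$ scalar. The vector $z$ consists of one slack entry and, for $i=1,\dots,16$, scalars $\mu^i,\nu^i$ and a vector $\xi^i\in\mathbb R^{24}$. Write $P_i=\{\xi:F_i\xi\le f_i\}$, with the bounds of the unit cube among the inequalities. We want consecutive vectors $z,z'$ to satisfy the following conditions:

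- $F_i\xi^i\le\mu^if_i$ for all $i$ and $\mathbf 1^\top z=26\sum_i\mu^i$, and likewise for $z'$;
- $\nu'^i=\mu^i$ for all $i$, and $\sum_i\mu'^i=\sum_i\mu^i$;
- the first half of $\sum_i\xi'^i$ equals the second half of $\sum_i\xi^i$.

Express these as homogeneous linear inequalities $g_l(z,z')\le0$, scaled so that all coefficients have modulus at most $1/2$. The vector $e$ has one entry $e^l$ for each inequality and one further entry $e^0$. This fixes $n$. Put $L:=3n$ and

$$\beta_k:=2\,\mathbf 1^\top z_{k-1}-L\,\mathbf 1^\top e_{k-1}+3a_{k-1}-\mathbf 1^\top z_{k-2}-\mathbf 1^\top e_{k-2}-\tfrac12a_{k-2}.$$

We call the entries of $W_1u_{k-1}+W_2u_{k-2}$ *drives*, and define them by the following table.

| Entry of $u_k$ | Drive |
|---|---|
| $\nu^i$ | $\beta_k-\sum_{j\ne i}\mu^j_{k-1}$ |
| other entries of $z$ | $\beta_k$ |
| $e^l$, $l\ne0$ | $\beta_k+g_l(z_{k-2},z_{k-1})$ |
| $e^0$ | $\beta_k+\mathbf 1^\top e_{k-1}$ |
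| $a$ | $-L\,\mathbf 1^\top u_{k-1}-\mathbf 1^\top u_{k-2}$ |

All entries of $W_1$ are at most $3$, and all entries of $W_2$ are at most $-1/2$.

*Proof of (i) and (ii).* In a run $u_0,\dots,u_T$, we have $a_k=0$ for $k\ge2$. Let $2\le k\le T-1$. Since $u_{k+1}\ne0$, some drive at time $k+1$ is positive, and this requires $z_k\ne0$. It also requires every entry of $e_k$ to be below one, since otherwise all those drives are at most $1-L+3(n-1)<0$. Thus $\beta_k\ge\theta$, while every drive of $e_k$ is at most $\theta$. The table gives

$$\beta_k=\theta,\qquad e_{k-1}=0,\qquad g_l(z_{k-2},z_{k-1})\le0\ \text{ for all }l.\tag{11}$$

For $T=5$, it follows that $\theta=\beta_4=2\,\mathbf 1^\top z_3-\mathbf 1^\top z_2=\mathbf 1^\top u_3$. Some $\mu_3^i$ is then positive, and the first entry of $\xi_3^i$ is $\mu_3^i/2\in(0,1)$. This proves (i).

Now let $2\le k\le T-2$. If $\mu_{k-1}^i>0$, then $\nu_k^i>0$, so the drive of $\nu_k^i$ is at least $\theta=\beta_k$. Hence $\mu_{k-1}^j=0$ and $\xi_{k-1}^j=0$ for $j\ne i$. Exactly one index $i$ is therefore active at time $k-1$. By (11), the corresponding points $\xi^i_{k-1}/\mu^i_{k-1}\in P_i$ are the consecutive pairs of an orbit. Lemma 4 gives (ii).

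*Proof of (iii).* Take an orbit indexed by $\mathbb Z$, with $(v_k,v_{k+1})\in P_{i_k}$. Set

$$\mu_k^{i_k}=\nu_k^{i_{k-1}}=\tfrac\theta{26},\qquad\xi_k^{i_k}=\tfrac\theta{26}(v_k,v_{k+1}).$$

Choose the nonnegative slack that gives $\mathbf 1^\top z_k=\theta$, and set all other entries to zero. Every drive is then at most $\theta$, with equality at each positive entry.

*Proof of (iv).* In both $W_1$ and $W_2$, column $a$ dominates every other column entrywise. In $W_1$, the domination is strict outside row $a$, and every entry of row $a$ is $-L$.

In a run $u_0,\dots,u_3$ of the transposed network, both $u_1$ and $u_2$ need a positive entry other than $a$, since otherwise the next vector vanishes. The first fact makes the drive of $a_2$ strictly larger than all other drives at time 2. The second makes one of those other drives at least $\theta$. Hence $a_2=1$. Every drive at time 3 is then at most $-L+3(n-1)<0$, a contradiction. ∎

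To pass from $n$ steps to one, we assign a time slot to each entry of $u_k$. Time multiplexing is also used in [14] to simulate circuits with one linear threshold from a prescribed input. Here the slots must be enforced for every train and every threshold. For this we use a set with distinct sums, as in the theory of Sidon sets.

A *label* is a pair $c=(\ell,i)\in\mathbb Z_4\times\{1,\dots,n\}$, and $\ell$ is its *layer*. Assign distinct powers of five $d_c$ to the labels. A sum of at most four of these numbers determines its multiset of labels. Fix an integer $D>\max_cd_c$, and put $N:=10D$.

A positive integer is *admissible of type* $j\in\{0,1,2,3\}$ if it equals

$$jN+d_{(\ell+j,\,i)}-d_{(\ell,\,i')}\tag{12}$$

for some $\ell,i,i'$. It then lies strictly within $D$ of $jN$. The two labels in (12) are distinct, so the representation is unique.

A *grid* is specified by $t_*\in\mathbb Z$, $\ell_*\in\mathbb Z_4$, and a sign $\varepsilon=\pm1$. Its $k$th *frame* is the interval $t_*+kN+[-5D,5D)$. The *slots* of that frame are

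$$T(k,i):=t_*+kN+\varepsilon\,d_{(\ell_*+\varepsilon k,\,i)},\qquad i=1,\dots,n.$$

**Lemma 6.**

*(i) Let $(t_k)$ be integers indexed by an interval with at least three elements. Suppose that $t_k-t_{k-j}$ is admissible of type $j$ for $j=1,2,3$, whenever it is defined. Then there is a grid in which each $t_k$ is a slot of frame $k$.*

*(ii) Let $t$ lie in frame $k$ of a grid. Suppose that $t$ follows some slot of each of the frames $k-1,k-2,k-3$ at an admissible lag. Then $t$ is a slot.*

*Proof of (i).* Write $t_k-t_{k-1}=N+d_{a_k}-d_{b_k}$, where the layer of $a_k$ exceeds that of $b_k$ by one. The sum of two consecutive increments is admissible, so one pair of labels must cancel. Thus, at each junction, either $b_{k+1}=a_k$ or $a_{k+1}=b_k$.

Suppose that two adjacent junctions use different alternatives. Consider the three increments involved, and let $\ell$ be the layer of the middle $b$-label. The layers of their $a$-labels and $b$-labels are then

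$$(\ell,\ell+1,\ell)\ \text{ and }\ (\ell-1,\ell,\ell-1),\qquad\text{or}\qquad(\ell+2,\ell+1,\ell+2)\ \text{ and }\ (\ell+1,\ell,\ell+1).$$

At most one pair can cancel, whereas admissibility of the sum requires two cancellations. So the same alternative holds throughout.

Under the first alternative, $t_k-kN-d_{a_k}$ is constant, which gives a grid with $\varepsilon=1$. Under the second, $t_k-kN+d_{b_k}$ is constant, which gives a grid with $\varepsilon=-1$. If there is a first index, its label is defined by the same junction rule.

*Proof of (ii).* Put $v:=\varepsilon(t-t_*-kN)$, and let $c_j$ be the label of the given slot in frame $k-j$. The lag from that slot lies within $6D$ of $jN$, so it has type $j$. Therefore

$$v=d_{c_j}+d_{a_j}-d_{b_j},\qquad j=1,2,3,$$

where the layer of $a_j$ exceeds that of $b_j$ by $\varepsilon j$.

If $b_j=c_j$ for some $j$, then $v=d_{a_j}$ and $a_j$ has layer $\ell_*+\varepsilon k$, so $t$ is a slot. Otherwise $b_j\notin\{a_j,c_j\}$ for all $j$. The multiset equality $\{c_j,a_j,b_1\}=\{c_1,a_1,b_j\}$ then gives $b_j=b_1$ and $c_j\in\{c_1,a_1\}$. This is impossible, since $c_1,c_2,c_3$ have distinct layers. ∎

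## III. Stability Analysis

### A. Plants of order at most three

The first main result determines the orders at which the loss becomes unbounded and then infinite.

**Theorem 1.**

*(i) If $n_p=1$, then at every gain (2) is GES if and only if (3) is GES.*

*(ii) If $n_p=2$, then $\delta_b=\infty$ if and only if $\delta_c=\infty$.*

*(iii) For every integer $m\ge2$, the plant*

$$A=\tfrac14\operatorname{diag}\big(-1,\ 1-\tfrac1{5m}\big),\qquad B=\mathbf 1,\qquad K=\begin{bmatrix}5&-4\end{bmatrix}\tag{13}$$

*has $\delta_c\le13m$ and $\delta_b\ge4^m/48$.*

*(iv) For the plant*

$$A=\tfrac14\operatorname{diag}(-1,\ 1,\ 0),\qquad B=\mathbf 1,\qquad K=\begin{bmatrix}6&-4&-1\end{bmatrix},\tag{14}$$

*model (3) is GES for every $\delta>0$, while (2) has a nonzero solution of period four for every $\delta\ge15$.*

*Proof of (i).* If $A\ge0$, then (6) holds with $\mu=\lambda=A$ and $\gamma=0$. If $A<0$, then (7) holds with $r=\lambda=-A$ and $\alpha=0$. Apply Lemmas 1 and 3(ii).

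*Proof of (ii).* Since $\delta_c\le\delta_b$, we assume that $\delta_b=\infty$ and show that there is no train at any threshold. With $\tau:=\operatorname{tr}A$ and $\Delta:=\det A$, there are $b_1,b_2$ such that

$$y_t=\tau y_{t-1}-\Delta y_{t-2}+b_1s_{t-1}+b_2s_{t-2}.\tag{15}$$

*Preliminary step.* For $\theta>0$, set $s_t=0$ for $t<0$, $s_0=1$, and $s_t=S(y_t-\theta)$ for $t\ge1$. From time 1 on, this is the input of a solution of (1) at gain $1/\theta$. By GES, it has a last pulse. Shift that pulse to time 0, and take a pointwise limit along a sequence $\theta\to0$. We obtain a binary input such that

$$s_0=1,\qquad s_t=0\ \text{ and }\ y_t\le0\ \text{ for }t\ge1,\qquad y_t\ge0\ \text{ at every pulse}.\tag{16}$$

*Case 1: eigenvalues $0\le\mu\le\lambda$.* Then (6) holds with $\gamma=b_1\lambda+b_2$. If $\gamma>0$, the input (16) satisfies

$$y_t\ge\mu^{t-2}\big(\mu y_1+(t-1)\gamma\big),\qquad t\ge2.$$

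This is positive for large $t$ if $\mu>0$, and for $t=2$ if $\mu=0$. Both contradict (16). Hence $\gamma\le0$, and Lemma 3(ii) excludes all trains.

*Case 2: eigenvalues $-r<0\le\lambda$.* Then (7) holds. For the input (16),

$$0\ge y_2+ry_1=\alpha(\lambda+r)z_0,$$

so $\alpha\le0$. If $\beta=0$, there is no train. Otherwise $w_0>0$ by Lemma 3(i). Since $y_{t+1}=\alpha\lambda^tz_0+\beta(-r)^tw_0\le0$ for all $t\ge0$, we must have $r\le\lambda$. Lemma 3(ii) again excludes all trains.

*Case 3: both eigenvalues negative, or both nonreal.* We show that $h\equiv0$. Every nonzero free response of (15) takes positive values, so (16) forces $y_1=y_2=0$. Equation (15) at $t=2$ then gives $b_2=\Delta y_0\ge0$. Moreover,

$$\sum_jh_j=\frac{b_1+b_2}{1-\tau+\Delta}\le0,$$

since otherwise $s\equiv1$ would be a binary train. Thus either $h\equiv0$ or $b_1<0$. We assume that $b_1<0$ and construct a binary train, contradicting $\delta_b=\infty$.

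If both eigenvalues are negative, then $\tau<0$ and

$$\sum_jh_{2j}=\frac{(1+\Delta)b_2+\tau b_1}{(1+\Delta)^2-\tau^2}>0.$$

The sum over odd indices is therefore negative, and $\dots1010\dots$ is a binary train.

If the eigenvalues are nonreal, write one of them as $\lambda=\rho e^{\mathrm i\omega}$ with $0<\omega<\pi$, and write $h_j=\operatorname{Im}(c\lambda^j)$. We have $\operatorname{Im}c=-b_2/\Delta\le0$ and $\operatorname{Im}(c\lambda)=b_1<0$. Hence $c$ has an argument $\psi\in[-\pi,-\omega)$.

The input with unit pulses at the multiples of $p$ has output $y_j=\operatorname{Im}\big(c\lambda^j/(1-\lambda^p)\big)$ for $1\le j\le p$. This has the sign of $\sin(\phi_p-(p-j)\omega)$, where

$$\phi_p:=\psi+p\omega-\arg(1-\lambda^p),\qquad|\arg(1-\lambda^p)|<\pi/2.$$

For the least $p$ with $p\omega>\pi$, the number $\lambda^p/(1-\lambda^p)$ has negative imaginary part. Its argument $\phi_p-\psi$ exceeds $\pi/2$, hence exceeds $\pi$, and so $\phi_p>0$.

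Now let $p$ be the least positive integer with $\phi_p>0$. By the preceding paragraph, $(p-1)\omega\le\pi$. Also $p\ge2$, because $0<\phi_1<\pi/2$ would give $\sum_jh_j>0$. We have

$$\operatorname{Im}\big[(1-\lambda^p)\overline{(1-\lambda^{p-1})}\big]=|1-\lambda|^2\sum_{l=0}^{p-2}\rho^{\,p-1+l}\sin\big((p-1-l)\omega\big)\ge0.$$

Therefore $\arg(1-\lambda^p)\ge\arg(1-\lambda^{p-1})$, and $0<\phi_p\le\phi_{p-1}+\omega\le\omega$. It follows that $y_p>0$ and $y_j\le0$ for $1\le j<p$. This input is a binary train with threshold $y_p$.

*Preliminary step for (iii) and (iv).* Consider the input of period four with $(s_0,s_1,s_2,s_3)=(\sigma,1,0,0)$ and $\sigma\in[0,1]$. With $H_i:=\sum_{l\ge0}h_{i+4l}$, its output is

$$y_0=\sigma H_4+H_3,\quad y_1=\sigma H_1+H_4,\quad y_2=\sigma H_2+H_1,\quad y_3=\sigma H_3+H_2.\tag{17}$$

It is a train with threshold $\theta>0$ provided that

$$y_0=\theta,\qquad y_1\ge\theta,\qquad y_2\le\theta,\qquad y_3\le\theta.\tag{18}$$

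*Proof of (iii).* Put $\eta:=1/(5m)\le1/10$ and $q:=1-\eta$. Then

$$h_j=4^{1-j}\big(5(-1)^{j-1}-4q^{j-1}\big),\qquad|h_j|\le9\cdot4^{1-j}.$$

Thus $h_1=1$, $h_2\le-2$, and $\sum_{j\ge3}|h_j|\le3/4$. For $j<m$, we have $q^{j+1}\ge4/5$. The two sums in (5), multiplied by $4^{j-1}$, are then at most

$$5\cdot\tfrac34-\tfrac{16}5\cdot\tfrac54<0\qquad\text{and}\qquad5\cdot\tfrac{13}{16}-\tfrac{16}5\cdot\tfrac{21}{16}<0.$$

By Lemma 2, every binary train has $\theta\le48\cdot4^{-m}$. This is the bound on $\delta_b$.

The sign of $h_j$ is $(-1)^{j-1}$, so the bound on $|h_j|$ gives

$$1\le H_1\le1.04,\quad-2.3\le H_2\le-2,\quad0\le H_3\le0.6,\quad-0.15\le H_4\le0.$$

Choose $\sigma:=-H_1/H_2\in[0.43,0.52]$. Then (17) gives $y_2=0$, $y_1\ge0.28$, and $-2.3\le y_3\le-1.6$. Since $\operatorname{tr}A=-\eta/4$, equation (15) yields

$$y_0=y_4=-\tfrac\eta4\,y_3\in[0.4\eta,\ 0.6\eta].$$

Hence (18) holds with $\theta=y_0$, and $\delta_c\le1/(0.4\eta)\le13m$.

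*Proof of (iv).* Here $h_1=1$ and $h_j=4^{1-j}(6(-1)^{j-1}-4)$ for $j\ge2$. Thus

$$h_2=-\tfrac52,\qquad\sum_{j\ge3}h_j^+=\tfrac2{15},\qquad\sum_{j\ge3}h_j^-=\tfrac16.$$

For all $j\ge2$, the two sums in (5), multiplied by $4^{j-1}$, are at most $-1/2$ and $-3/8$. By Lemma 2 with $m=\infty$, there is no binary train.

Next, $255\,(H_1,H_2,H_3,H_4)=(257,-640,32,-40)$. For $0<\theta\le1/15$, take

$$\sigma:=\frac{32-255\,\theta}{40}\in\big[\tfrac38,\tfrac45\big).$$

Then $y_0=\theta$ and $y_3<0$. Moreover, $255\,y_1=257\sigma-40>17\ge255\,\theta$ and $255\,(y_2-y_0)=225-600\sigma\le0$. So (18) holds, and (4) is the required periodic solution. ∎

### B. Plants with finite impulse response

For rational data with $A$ nilpotent, GES of the binary model is decidable. Indeed, $y_t$ depends only on the last $n_p$ inputs, so finding a binary train amounts to finding a cycle through a nonzero vertex in a graph on $\{0,1\}^{n_p}$. The second main result shows that convexification destroys this decidability.

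**Theorem 2.** *There are an integer $n^\star$ and an algorithm that maps each Turing machine to a rational plant of order $n^\star$, with $A$ nilpotent, such that:*

*(i) model (3) is GES for every $\delta>0$;*

*(ii) if the machine is mortal, model (2) is GES for every $\delta>0$;*

*(iii) if the machine is immortal, model (2) is GES for no $\delta\ge1$.*

*Consequently, among rational plants of order $n^\star$ with nilpotent $A$ and $\delta_b=\infty$, no algorithm distinguishes $\delta_c=\infty$ from $\delta_c\le1$.*

*Proof. Construction.* Take $W_1,W_2$ from Lemma 5, and set $W_0=W_3=0$ and $n^\star:=38D$. At the admissible lag (12), let the impulse response equal $(W_j)_{ii'}$. Call all other lags in $\{1,\dots,n^\star\}$ *forbidden*, and give them the value $-M$, where

$$C:=1+\sum_jh_j^+,\qquad M:=(2C)^{13}.$$

The constant $C$ does not depend on $M$. To realize $h$, let $A$ be the lower shift matrix, $B$ the first unit vector, and $K=[h_1\ \cdots\ h_{n^\star}]$. By construction,

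$$h_j>0\ \Longrightarrow\ 9D<j<11D,\qquad\qquad h_j\le-\tfrac12\ \text{ for }11D\le j\le29D.\tag{19}$$

Consider a grid. For $j\le3$, a positive lag from $T(k-j,i')$ to $T(k,i)$ is admissible. Its weight is $(W_j)_{ii'}$ if $\varepsilon=1$, and $(W_j)_{i'i}$ if $\varepsilon=-1$. For $j\ge4$, the lag exceeds $n^\star$.

Given an input, let $u_k$ be the vector of its values at the slots of frame $k$. If all pulses in frames $k-4,\dots,k$ are slots, then

$$\big(y_{T(k,i)}\big)_{i=1}^n=\begin{cases}W_1u_{k-1}+W_2u_{k-2}&\text{if }\varepsilon=1\\ W_1^\top u_{k-1}+W_2^\top u_{k-2}&\text{if }\varepsilon=-1.\end{cases}\tag{20}$$

We also note that the lag from a slot of frame $k-1$, $k-2$, or $k-3$ to any time in frame $k$ lies in $(4D,36D)$. Such a lag is therefore either admissible or forbidden.

*Proof of (iii).* Let $\theta\le1$. Place the run of Lemma 5(iii) on the slots of a grid with $\varepsilon=1$, and set $s_t=0$ elsewhere. By (20), the train condition holds at every slot.

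Every frame contains a pulse of size at least $\theta/26$. By Lemma 6(ii), a time $t$ that is not a slot follows one of these pulses at a forbidden lag. Hence $y_t\le C\theta-M\theta/26<0$. Thus $s$ is a train, and Lemma 1 gives (iii).

*Proof of (i).* Let $s$ be any train, with any threshold $\theta>0$, and put $\bar s:=\sup_ts_t$. For a pulse $t$, choose its *parent* $\pi(t)$ to maximize $s_{t-j}$ among the times $t-j$ with $h_j>0$. Since $y_t\ge\theta$,

$$C\,s_{\pi(t)}\ \ge\ \theta+\sum_jh_j^-s_{t-j}.\tag{21}$$

In particular, $\pi(t)$ is a pulse. Call a pulse *heavy* if its size exceeds

$$\frac{C\bar s}M=\frac{\bar s}{2(2C)^{12}}.$$

By (21), no pulse follows a heavy pulse at a forbidden lag.

Choose $t'$ with $s_{t'}\ge\bar s/2$, and iterate $\pi$ from a pulse later than $t'+200D$. By (19), each iteration moves back by between $9D$ and $11D$. We obtain pulses $(t_k)_{k\le11}$ with $t_{k-1}=\pi(t_k)$, indexed so that $11D\le t_1-t'\le22D$.

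Apply (19) and (21) at $t_1$ to get $Cs_{t_0}\ge s_{t'}/2$. Since $18D<t_{k+2}-t_k<22D$, applying them at $t_{k+2}$ gives $Cs_{t_{k+1}}\ge s_{t_k}/2$. Therefore

$$s_{t_k}\ge\frac{\bar s}{2(2C)^{k+1}},\qquad0\le k\le10.\tag{22}$$

So $t_0,\dots,t_{10}$ are heavy. For $j=1,2,3$, their differences $t_k-t_{k-j}$ lie in $(9jD,11jD)$ and are not forbidden. They are thus admissible of type $j$.

By Lemma 6(i), there is a grid in which $t_k$ is a slot of frame $k$ for $0\le k\le10$. By Lemma 6(ii), every pulse in frames $3,\dots,10$ is a slot, however small it is. Hence (20) holds for $7\le k\le10$, and $u_5,\dots,u_{10}$ is a run of the network or of the transposed network. Lemma 5(iv) excludes the latter. Lemma 5(i) now gives

$$u_8\notin\{0,1\}^n,\qquad\theta=\mathbf 1^\top u_8\ge s_{t_8}.\tag{23}$$

Thus no train is binary, which proves (i).

*Proof of (ii).* We continue with the same train. By (21)–(23), every parent has size at least

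$$\frac\theta C\ge\frac{\bar s}{(2C)^{10}},$$

and is therefore heavy. The preceding argument then applies to the whole sequence $(t_k)_{k\le10}$. It produces an infinite run $(u_k)_{k\le10}$ of the network, so the machine is immortal by Lemma 5(ii). A mortal machine therefore admits no train at any threshold, which proves (ii).

The final assertion follows from Hooper's theorem. ∎

**Remark 2.** Consider any sufficient test for GES of (2) that terminates on all rational data. This covers the LMIs in [1], and any extension consisting of finitely many rational LMIs computed from the data. By Theorem 2, the test fails at $\delta=1$ for some plant of order $n^\star$ with $\delta_c=\delta_b=\infty$, since otherwise it would decide mortality. The theorem does not exclude a sequence of tests that eventually certifies every stable loop. It does exclude a computable bound on how far along that sequence one must go. ⋄

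## IV. Numerical Examples

The values below follow from the formulas in Section III, and no solver is involved.

**Example 1 (Second order).** Take (13) with $m=20$:

$$A=\operatorname{diag}(-0.25,\ 0.2475),\qquad B=\mathbf 1,\qquad K=\begin{bmatrix}5&-4\end{bmatrix}.$$

The convex margin is at most $260$. The loop (1) and its Krasovskii regularization are GES at every gain up to $2.2\times10^{10}$. Every analysis of the convex model therefore underestimates the binary margin by a factor greater than $8\times10^7$. ⌟

**Example 2 (Third order).** Take (14) with $\delta=85/4$. The convex model has a periodic solution with

$$(s_0,s_1,s_2,s_3)=\big(\tfrac12,1,0,0\big),\qquad(Kx_0,Kx_1,Kx_2,Kx_3)=\big(1,\tfrac{59}8,-\tfrac{21}4,-52\big).$$

The half pulse is essential. If it is replaced by a full pulse, (17) gives $Kx_0=-2/3$, and the cycle cannot restart.

The stability of (1) for this plant is not fragile. Suppose that $Kx$ is measured with an arbitrary error of modulus at most $1/2$. A pulse then requires $y_t\ge\theta/2$, and it is forced when $y_t>3\theta/2$. At the start of a burst,

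$$\tfrac\theta2\le y_t\le\tfrac2{15},\qquad y_{t+1}\ge\tfrac56>\tfrac{3\theta}2.$$

Bursts still have length at least two, so the proofs of Lemmas 1 and 2 go through. The noisy loop is GES at every gain.

Smoothing has the opposite effect. Fix $\delta>15$, so that the three inequalities in (18) are strict. Replace $S$ by any continuous $\varphi\colon\mathbb R\to[0,1]$ that agrees with $S$ outside a sufficiently short interval around zero. By the intermediate value theorem, the equation

$$\sigma=\varphi\big(\delta(\sigma H_4+H_3)-1\big)$$

has a solution near the value of $\sigma$ used in Theorem 1(iv). The smoothed loop therefore has a solution of period four. For this plant, global stability depends on the discontinuity. ⌟

## V. Conclusion

The convex and Krasovskii regularizations of a discrete-time loop with one step have been compared. They give the same stability verdict for first-order plants. The ratio of their gain margins is unbounded at order two, and three is the smallest order at which it can be infinite. At a large fixed order, it is undecidable whether convexification preserves an infinite margin or reduces it to at most one.

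For the approach in [1], this means that richer Lyapunov functions and multipliers cannot guarantee any fixed fraction of the binary margin once the order is at least two. Such a guarantee would have to use the fact that the input takes only two values. Two questions are left open. The first is whether the ratio is also unbounded for the symmetric ternary feedback in [1, Example 1]. The second is the smallest order at which Theorem 2 holds, since the value of $n^\star$ obtained here is very large.
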